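# Boson peak and quadratic sound damping in a topologically disordered system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study particles at Poisson positions in $d\ge3$ dimensions that vibrate along a fixed direction. They are joined by central springs of finite range, whose stiffness decreases with distance, stretched by a factor $1+\epsilon$. The network is stable exactly when $\epsilon\ge0$. At every density above the percolation threshold we determine rigorously the low-frequency spectrum near this instability. For relaxed springs the Brillouin peak becomes Lorentzian as the momentum $p$ tends to zero, with a width proportional to $p^2$ instead of Rayleigh's $p^{d+1}$. For small $\epsilon>0$ the integrated density of states, divided by the Debye power, has a boson peak at a frequency of order $\epsilon^{1/2}$. Explicit scaling functions describe both the peak and the crossover of the width.

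---

Experiments and simulations have singled out three features of the high-frequency vibrations of glasses [1,2]. a) The dynamic structure factor (DSF) has a Brillouin peak, which disperses linearly at small momentum $p$. b) Over a range of momenta its width $\Gamma$ grows roughly as $p^2$, whereas scattering by inhomogeneities gives Rayleigh's law $\Gamma\propto p^{d+1}$ in $d$ dimensions. c) The density of states (DOS), divided by the Debye power, has a maximum called the boson peak.

Euclidean random matrices [3] give the simplest off-lattice model of these features. Grigera, Martín-Mayor, Parisi and Verrocchio [4] resummed part of their expansion in the inverse density $1/\rho$ and proposed that topological disorder explains b) and c). They found $\Gamma\propto p^2$, and a boson peak that moves to zero frequency near a mechanical instability. As they noted, that instability was an artifact of the resummation. The $p^2$ term turned out to be one too: it cancels at second order [5], and Ref. [6] argues that it cancels at every order. Later theory and numerics [7] support Rayleigh's law, which is now regarded as the behavior of the model [2].

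Here we prove that the scenario of Ref. [4] does occur, for uncorrelated positions and collinear vibrations, when the springs are central and have finite range. A bond nearly perpendicular to the motion is soft. A cluster hanging from one such bond is a resonator, and for relaxed springs its frequency is proportional to a uniformly distributed angle. These resonators absorb sound at a rate proportional to $p^2$. The exponent thus comes from the continuum of bond directions. The amplitude is exponentially small in $\rho$, so there is no conflict with Refs. [5,6].

Damping by resonators is a familiar idea, from the soft-potential model [8] and from structural acoustics [9]. A flat DOS with an edge controlled by the prestress appears in non-rigorous theories of jamming [10]. The closest rigorous results concern high-contrast composites, where resonant inclusions are built into the medium [11]. Long-time homogenization [12] describes waves in uniformly elliptic media before damping sets in. Static homogenization on point clouds is treated in Refs. [13,14]. We know of no earlier proof of a $p^2$ linewidth in a harmonic network with short-range disorder. Our proof borrows the elimination of traps from work on random conductances [15], resampling estimates from Ref. [16], and an entropy bound from Ref. [17].

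Let $X$ be a Poisson process of density $\rho$ on a torus of side $L$. The particles have unit mass and move along a unit vector $u$. Two particles form a *bond* if their distance is less than one. The Hessian is

$$ (Mv)(x)=\sum_{y\in X\setminus\{x\}}f(x-y)\,[v(x)-v(y)], \tag{1}$$

$$ f(x)=k(|x|)\,(\cos^2\theta+\epsilon)\,\mathbf 1_{|x|<1},\qquad \cos\theta=u\cdot x/|x| . \tag{2}$$

This $f$ is the second derivative along $u$ of the energy of a Hookean spring with stiffness $(1+\epsilon)k(|x|)$ and rest length $|x|/(1+\epsilon)$. For $\epsilon=0$ the positions are a true equilibrium. For $\epsilon>0$ they are prescribed, as in Ref. [4]. We have $M\ge0$ for $\epsilon\ge0$, while for $\epsilon<0$ a positive density of its diagonal entries is negative.

Our standing assumptions are

$$ d\ge3,\qquad \rho>\rho_c,\qquad 0\le\epsilon\le1,\qquad k\in C^1[0,1],\quad k>0,\quad k'(r)\le-k_1r, \tag{3}$$

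for some $k_1>0$. Here $\rho_c$ is the percolation threshold of the bond graph. A truncated Gaussian or exponential $k$ is allowed. We write $P_\infty$ for the fraction of particles in the infinite cluster.

Let $v_n$ and $\omega_n^2$ be the normalized eigenvectors and the eigenvalues of $M$, and let $e_p(x)=e^{i\mathbf p\cdot x}$, $p=|\mathbf p|$. We study

$$ \nu_{\mathbf p}=\lim_{L\to\infty}\frac{\mathbb E\sum_n|\langle e_p,v_n\rangle|^2\delta_{\omega_n}}{\rho L^d},\qquad N(\omega)=\lim_{L\to\infty}\frac{\mathbb E\,\#\{n:0<\omega_n\le\omega\}}{\rho L^d}, $$

where $\mathbf p$ is rounded to $(2\pi/L)\mathbb Z^d$ on each torus. The DSF is $S(\mathbf p,\omega)\,d\omega=k_BTp^2\omega^{-2}\nu_{\mathbf p}(d\omega)$. The resolvent is $G(\mathbf p,z)=\int(z-\omega^2)^{-1}\nu_{\mathbf p}(d\omega)$.

The answers involve a purely geometric probability. Add two particles at distance $r<1$ to a Poisson process in $\mathbb R^d$, and delete the bond between them. Let $q_{st}(r)$ be the probability that they now lie in different clusters, of sizes $s$ and $t$. One size, but not both, may be infinite. Put $\mu_{st}=(1/s+1/t)^{-1}$, and let $\Omega$ be the area of the unit sphere in $\mathbb R^{d-1}$. For $b\ge0$ define

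$$ \mathcal N(b)=\rho\Omega\sum_{s,t}\int_0^1q_{st}(r)\Big(\frac{\mu_{st}}{k(r)}-b\Big)_+^{1/2}r^{d-1}dr, \tag{4}$$

$$ \gamma(b)=\frac{\pi\rho\Omega}{P_\infty}\sum_{s<\infty}s^2\int_0^1\frac{q_{s\infty}(r)\,\mathbf 1_{s>bk(r)}}{\sqrt{k(r)\,[s-bk(r)]}}\,r^{d-1}dr,\qquad \gamma(\infty)=0 . \tag{5}$$

The sound velocity of the relaxed network in the direction $\mathbf n$ is defined by the usual formula

$$ c(\mathbf n)^2=\frac12\inf_\chi\,\mathbb E^\infty\sum_{x\in X\setminus\{0\}}f_0(x)\,(\mathbf n\cdot x+\chi_x-\chi_0)^2 . \tag{6}$$

Here $f_0$ is $f$ at $\epsilon=0$, and $\chi_x=\chi(X-x)$ for a bounded function $\chi$ of the configuration. The average $\mathbb E^0$ has a particle added at the origin, and $\mathbb E^\infty$ is $\mathbb E^0$ conditioned on this particle being in the infinite cluster.

**Theorem 1.** *Assume (3). Uniformly in $\epsilon$,*

$$ N(\omega)=\omega\,\mathcal N(\epsilon/\omega^2)+O(\omega^{6/5}). \tag{7}$$

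*There is also a constant $C$ such that, if $\omega$ is small and $\omega\log^C(1/\omega)\le\sqrt\epsilon$,*

$$ \omega^d\log^{-C}(1/\omega)\le N(\omega)\le\omega^d\log^{C}(1/\omega). \tag{8}$$

**Theorem 2.** *Assume (3). Then $c(\mathbf n)>0$, and $0<\gamma(b)<\infty$ for every finite $b$. Take any sequence along which*

$$\mathbf p\to0,\qquad \epsilon\to0,\qquad \mathbf p/p\to\mathbf n,\qquad \epsilon/[c(\mathbf n)p]^2\to b\in[0,\infty].$$

*There are frequencies $\omega_p=[c(\mathbf n)+o(1)]\,p$ such that, for every continuous $\varphi$ of compact support,*

$$ \int\varphi\Big(\frac{\omega-\omega_p}{\omega_p^2}\Big)\,\nu_{\mathbf p}(d\omega)\;\longrightarrow\;\frac{P_\infty}{\pi}\int\varphi(x)\,\frac{\gamma(b)/2}{x^2+\gamma(b)^2/4}\,dx . \tag{9}$$

*For $b=\infty$ the right side means $P_\infty\varphi(0)$.*

Thus the Brillouin peak carries the whole weight of the infinite cluster, and its full width is $\Gamma=\gamma(b)\,\omega_p^2$. In particular, for the fixed network with $\epsilon=0$,

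$$ \Gamma\sim\gamma(0)\,c(\mathbf n)^2\,p^2\qquad(p\to0). $$

The proofs split the network into a stiff backbone and small holes. We first count the resonances of the holes, which gives Theorem 1. We then show that the backbone responds to a long wave by a plane wave, up to an error of order $p$. This allows us to invert $M-z$ at distance $p^3$ from the spectrum.

We begin by reducing to a torus of polynomial size. Deleting a bond changes $M$ by rank one. Cutting a large torus into cubes of side $L$ therefore shows that the limit $N$ exists and differs by $O(1/L)$ from its value on the torus of side $L$.

For the resolvent, let $\eta=\min\{1,\operatorname{dist}(z,\mathbb R_+)\}$, $R\ge\eta^{-2}$ and $L\ge10R$. Let $g_x$ be the row at $x$ of the resolvent of the principal submatrix of $M$ on the ball $B(x,R)$. The vector $U=(z-M)^{-1}e_p$ satisfies

$$U(x)=\sum_yg_x(y)e_p(y)+(\mathcal KU)(x),$$

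where $\mathcal K(x,y')=\sum_yg_x(y)M_{yy'}$ for $y'$ outside the ball, and is zero otherwise. Except with probability $Ce^{-cR^{1/4}}$, all degrees in the ball are at most $R^{1/4}$. The Combes–Thomas bound [18] then gives $|g_x(y)|\le2\eta^{-1}\exp(-c\eta|x-y|/R^{1/4})$, and $|g_x|\le\eta^{-1}$ always. Hence $\mathbb E\|\mathcal K^*e_p\|^2\le CL^de^{-cR^{1/4}}$. Since $\|U\|\le\|e_p\|/\eta$, the finite-volume resolvent equals

$$ \mathbb E^0\sum_yg_0(y)e^{i\mathbf p\cdot y}+O(e^{-cR^{1/4}}). \tag{10}$$

The first term does not depend on $L$, and its Lipschitz constant in $\mathbf p$ is at most $CR^{1+d/2}/\eta$. So $\nu_{\mathbf p}$ exists; it is a probability measure because the mean of $\omega^2$ stays bounded. Taking $R=p^{-8}$ shows that, for $\eta\ge p^4$, a torus with $L\asymp p^{-10d}$ reproduces $G$ up to $o(1)$. We work on this torus from now on. In the proof of Theorem 1 we put $p=\omega$.

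We use the following conventions. Constants do not depend on $\epsilon$. The sign $\lesssim$ allows a factor $\log^C(1/p)$, and *near* means within a distance $\lesssim1$. An event is *overwhelming* if its complement has probability smaller than every power of $p$. We write $Y\prec y$, or $Y=\tilde O(y)$, if $|Y|\le p^{-\delta}y$ is overwhelming for every $\delta>0$. The variables to which we apply this notation are bounded by a fixed power of $(1+|X|)/p$. We can therefore discard complements of overwhelming events in expectations, and a deterministic $\prec$ bound is equivalent to the same bound on all moments.

Our first task is to construct the backbone. Call a bond *strong* if $|\cos\theta|\ge c_0$.

**Lemma 1.** *There are $c_0,C>0$ such that, for $1\le D\le L/C$, with probability at least $1-CL^de^{-D}$, some cluster $\mathcal B$ of strong bonds has the following properties.*

*(i) Every cube of side $CD$ meets $\mathcal B$.*

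*(ii) Any $x,y\in\mathcal B$ are joined by a strong path within distance $C(D+|x-y|)$ of $x$.*

*(iii) Every path of bonds of diameter at least $CD$ meets $\mathcal B$.*

*In $\mathbb R^d$ the same holds within distance $D^2$ of the origin with probability at least $1-Ce^{-D}$, where $\mathcal B$ is the unique infinite strong cluster.*

*Proof.* We use the theorem of Penrose and Pisztora [19]. For $\rho>\rho_c$, with probability tending to one, the bond graph in a large cube has a crossing component, and no other component has diameter above a fixed fraction of the side.

Tile space by blocks of integer side $a$, taking $L$ to be a multiple of $a$. Call a block *good* if three conditions hold. Its graph has a component of diameter at least $a/2$. The graph in the concentric cube of side $5a$ has only one such component. All bonds of that cube are strong. Taking $a$ large and then $c_0$ small makes bad blocks as unlikely as we wish. The large components of touching good blocks intersect. A path that visits a good block and leaves its larger cube meets the large component.

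Goodness has a bounded range of dependence. Form the clusters of touching bad blocks, and fill in the regions that they enclose. By Peierls' argument, a given block lies in a filled cluster of diameter above $D$ with probability at most $Ce^{-2D}$. Suppose there is no such cluster. The outer boundary of each maximal filled cluster is connected [20] and consists of blocks outside all filled clusters. A lattice path between two outside blocks can thus be rerouted through outside blocks, moving it by $O(D)$. Any chain of touching blocks of diameter above $D$ contains an outside block. The strong cluster containing the large components of the outside blocks therefore satisfies (i)–(iii). The same argument applies in $\mathbb R^d$. ∎

Property (iii) and the Poisson tail bound give

$$ \sum_{n\le s<\infty}\ \sum_tq_{st}(r)\le\mathbb P^0(n\le\text{size of the cluster of }0<\infty)\le Ce^{-cn^{1/(d+1)}}. \tag{11}$$

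Take $D=\log^2(1/p)$ and $n_0=D^{d+2}$. Let $\mathcal G$ be the overwhelming event that (i)–(iii) hold and every unit cell has at most $D$ particles.

For an arbitrary configuration, define the *backbone* $\mathcal B$ as the set of particles whose strong cluster has at least $n_0$ particles. A *hole* is a component $K$ of $X\setminus\mathcal B$ with fewer than $n_0$ particles. It is *attached* if it has a bond to $\mathcal B$, and *free* otherwise. Let $\mathcal C$ be the union of $\mathcal B$ and the attached holes, and let $T_K$ be the principal submatrix of $M$ on $K$. These definitions commute with translations and involve only nearby particles. On $\mathcal G$, the backbone is the cluster of Lemma 1, every other particle lies in a hole, and $\mathcal C$ is the giant cluster. By (11), $\mathbb E|\mathcal C|=\rho P_\infty L^d$ up to a negligible error.

We now count the resonances. Summing differences along paths shows that

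$$ \text{every nonzero eigenvalue of }T_K\text{ is at least }n_0^{-2}\min f, \tag{12}$$

where the minimum runs over the bonds incident to $K$. Call a bond *soft* if $|\cos\theta|\le p^{1/4}$. Call a hole *exceptional* if at least two soft bonds are incident to it. The next bound is a Wegner estimate [21]. The spring constants are dependent, so we obtain it by compressing the configuration.

**Lemma 2.** *Let $p^4\le h\le\lambda\le1$, and consider the holes meeting a given unit cell. The mean number of their eigenvalues in $(0,\lambda]$ is $\lesssim\sqrt\lambda$, and the mean number in $[\lambda,\lambda+h]$ is $\lesssim h/\sqrt\lambda$. Both bounds gain a factor $p^{1/4}$ if only exceptional holes are counted.*

*Proof.* Let $W$ be a cube of side $10n_0$, centered at the cell, with one axis along $u$. Let $Y=X\cap W$ have $n$ particles, and call $u\cdot x$ the height of $x$. By (12), an eigenvalue in $(0,2\lambda]$ requires two heights in $Y$ that differ by at most $Cn_0\sqrt\lambda$. Given $n$, this has probability at most $Cn^2n_0\sqrt\lambda$. An exceptional hole requires in addition a different pair with height difference at most $p^{1/4}$. The joint probability is at most $Cn^4n_0\sqrt\lambda\,p^{1/4}$. This proves the bounds for $(0,\lambda]$.

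Let $\Theta_t$ multiply the coordinates perpendicular to $u$ by $e^{-t}$, for $0\le t\le1/|W|$. The count $\mathsf n$ of eigenvalues in $[\lambda,\lambda+h]$ depends only on the particles in $\Theta_tW$. There $\Theta_tY$ is Poisson with density $\rho e^{(d-1)t}$, and its likelihood ratio with respect to density $\rho$ is bounded below by a constant. Therefore

$$ \mathbb E\,\mathsf n(Y)\le C|W|\ \mathbb E\int_0^{1/|W|}\mathsf n(\Theta_tY)\,dt . $$

As $t$ grows, every distance decreases and every $|\cos\theta|$ increases. So the time interval splits into $O(n^2)$ pieces on which the bonds and the relevant holes are fixed.

Let $y_*$ be the smallest transverse distance between particles of $Y$. A bond of length $r$ and transverse length $y$ has $dr/dt=-y^2/r$, so (3) gives $d\log f/dt\ge cy_*^2$. By the min-max principle, the logarithm of each nonzero eigenvalue grows at least at this rate. On each piece, an eigenvalue therefore spends a time at most $\min\{1,Ch/(\lambda y_*^2)\}$ in $[\lambda,\lambda+h]$.

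Since $d-1\ge2$, the mean of this time given $n$ is at most $Cn^2(h/\lambda)\log(e\lambda/h)$. The heights are unchanged by $\Theta_t$ and, given $n$, are independent of $y_*$. Multiplying by the probabilities of the first paragraph and averaging over $n$ completes the proof. ∎

Let $\operatorname{Re}z\asymp p^2$ and $\operatorname{Im}z\asymp p^3$. Put $\kappa_K=\sum_\lambda|z|/|\lambda-z|$, where $\lambda$ runs over the nonzero eigenvalues of $T_K$. Then $\kappa_K\lesssim1/p$, and summing Lemma 2 over intervals of length $p^3$ gives

$$ \mathbb E\sum_K\kappa_K\lesssim pL^d,\qquad \mathbb E\sum_K\kappa_K^2\lesssim L^d,\qquad \mathbb E\sum_{K\text{ exceptional}}\kappa_K\lesssim p^{5/4}L^d . \tag{13}$$

The other holes can be solved. Work on $\mathcal G$, and remove from a non-exceptional hole its soft bond, if it has one. As in (12), the nonzero eigenvalues of the remaining matrix are $\gtrsim p^{1/2}$. So $T_K$ can have a smaller nonzero eigenvalue only if the soft bond is a *bridge*, meaning that its removal splits a cluster. In that case there is at most one such eigenvalue.

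Let $w$ be the value of $f$ on the bridge. Let $s,t$ be the sizes of its two sides, with the side containing $\mathcal B$ counted as infinite. Removing the bridge creates one normalized zero mode $v_0\perp\ker T_K$. It is constant on each side, and $\langle v_0,T_Kv_0\rangle=w/\mu_{st}$. If $w>p^{3/4}$, the lowest nonzero eigenvalue is $\gtrsim p^{3/4}$ by (12). If $w\le p^{3/4}$, perturbation theory across the gap gives the eigenvalue and eigenvector

$$ \lambda=\frac w{\mu_{st}}\big[1+\tilde O(wp^{-1/2})\big],\qquad v=v_0+\tilde O(wp^{-1/2}). \tag{14}$$

Sums over bridges are given by the Mecke formula. For the polynomially bounded functions $\varphi_{st}=\varphi_{ts}$ used below, up to an error that is negligible by (11),

$$ \frac1{\rho L^d}\,\mathbb E\sum_{\text{soft bridges}}\varphi_{st}(w)=\frac\rho2\sum_{s,t}\int_{\text{soft}}q_{st}(|x|)\,\varphi_{st}(f(x))\,dx . \tag{15}$$

Finite sizes can be restricted to be less than $n_0$. Given the two ends of a bond, a second soft bond occurs nearby with probability $\lesssim p^{1/4}$. Thus the bridges of exceptional holes contribute $\lesssim p^{1/4}\max_{s,t}\int|\varphi_{st}(f(x))|\,dx$ to (15).

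With $\xi=\cos\theta$ we have $dx=\Omega\,r^{d-1}(1-\xi^2)^{(d-3)/2}dr\,d\xi$. By (3), the image of $r^{d-1}dr$ under $k$ has a bounded density. For fixed $\xi$, the variable $w=f(x)$ therefore has density at most $C/w$, and this density vanishes unless $\xi^2\le Cw$. Hence

$$ \text{the image of }\mathbf 1_{|x|<1}\,dx\text{ under }f\text{ has density at most }Cw^{-1/2}. \tag{16}$$

*Proof of Theorem 1.* Let $N_T(\omega')$ be the mean number per particle of hole eigenvalues in $(0,\omega'^2]$, where $p\le\omega'\le2p$. Exceptional holes contribute $\tilde O(p^{5/4})$ by Lemma 2. For the others use (14)–(16). The condition $k(r)(\xi^2+\epsilon)\le\mu_{st}\omega'^2$ restricts $\xi$ to an interval of length $2[\mu_{st}\omega'^2/k(r)-\epsilon]_+^{1/2}$. Therefore

$$ N_T(\omega')=\omega'\mathcal N(\epsilon/\omega'^2)+\tilde O(p^{5/4}). \tag{17}$$

Free holes are decoupled from the rest. To handle the attached ones, let $T$ be the direct sum of their matrices $T_K$. Let $E$ extend a function from $\mathcal B$ to $\mathcal C$ so that $MEv=0$ in the holes. By the maximum principle, $E$ is a stochastic matrix. Let $M_{\mathcal C}$ be the Hessian of the bonds within $\mathcal C$, and put

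$$ \mathcal L=E^TM_{\mathcal C}E,\qquad m_0=E^T1,\qquad A=\mathcal L+p^2m_0,\qquad \|v\|_\pm^2=\langle v,A^{\pm1}v\rangle . $$

The Schur complement $\mathcal L$ is a graph Laplacian with nonnegative weights. It joins only nearby particles, and its weights on strong bonds are bounded below. We have $m_0\ge1$ and $\sum m_0=|\mathcal C|$. On $\mathcal G$, the function $m_0$ and the diagonal of $\mathcal L$ are $\lesssim1$.

Assign to each site of the unit lattice its closest backbone particle. On $\mathcal G$, by (i) and (ii), the squared difference of $v$ at two nearby backbone particles is $\lesssim$ the energy of the strong bonds near them. So three standard facts about lattice boxes in $d\ge3$ carry over to $\mathcal B$: the Poincaré inequality, the boundedness of effective resistances, and the Sobolev inequality. For a box $Q$ with sides of order $\ell\ge p^{-\delta}$ they read

$$ \sum_Q|v-v_Q|^2\lesssim\ell^2\mathcal E_Q(v),\qquad \max_Q|v-v_Q|^2\lesssim\mathcal E_Q(v),\qquad \sum_Q|v|^2\lesssim\ell^2\|v\|_+^2 . \tag{18}$$

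Here sums and the average $v_Q$ run over $Q\cap\mathcal B$, which has $\ell^d$ particles up to logarithms. The quantity $\mathcal E_Q(v)$ is the energy of the strong backbone bonds near $Q$.

Write a function on $\mathcal C$ as $Ev+v'$, with $v'$ supported in the holes. Its energy is $\langle v,\mathcal Lv\rangle+\langle v',Tv'\rangle$. For $0<\delta\le1$ its squared norm is at most $(1+\delta)\|v'\|^2+2\delta^{-1}\|Ev\|^2$. Require $v'$ to be orthogonal to the eigenvectors of $T$ with eigenvalue at most $(1+\delta)\omega^2$. Require $v$ to have zero average on each box of a partition with $\ell=\sqrt\delta\,\omega^{-1}\log^{-C}(1/\omega)$. By (18), the Rayleigh quotient then exceeds $\omega^2$. Counting these constraints, and using $v=0$ for the opposite bound, we get

$$ N_T(\omega)\le N(\omega)\le N_T(\sqrt{1+\delta}\,\omega)+\delta^{-d/2}\omega^d\log^C(1/\omega), \tag{19}$$

up to errors $O(1/L)$.

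Choose $\delta=\omega^{1/2}$. Replacing $\omega$ by $\sqrt{1+\delta}\,\omega$ changes the main term of (17) by $O(\sqrt\delta\,\omega)$, so (7) follows. Under the condition for (8), the bound (12) gives $N_T(\sqrt2\,\omega)=0$, and (19) with $\delta=1$ gives the upper bound. For the lower bound, restrict to $\mathcal C$ tent functions on separated boxes of side $\omega^{-1}\log^C(1/\omega)$. On $\mathcal G$, their span has Rayleigh quotients below $\omega^2$, and $M_{\mathcal C}$ has only one zero mode. ∎

Next we turn to the linewidth. The holes act on the backbone as a mass that depends on the frequency. Put $E_zv=Ev+z(T-z)^{-1}Ev$, where $(T-z)^{-1}$ acts only on the values in the holes. Then $(M_{\mathcal C}-z)E_zv$ vanishes in the holes, and applying $E^T$ gives

$$ (M_{\mathcal C}-z)E_zv=(\mathcal L-z\mathsf m)v,\qquad \mathsf m=E^TE_z . \tag{20}$$

Functions on $\mathcal B$ are extended by zero. The matrix $\mathsf m$ is complex symmetric. Its row sums are $m=m_0+m_1$, where $m_1=zE^T(T-z)^{-1}1$. For a random function $F$ on $\mathcal B$ we write $\langle\!\langle F\rangle\!\rangle=\mathbb E\sum F/\mathbb E|\mathcal C|$, so that $\langle\!\langle m_0\rangle\!\rangle=1$.

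**Lemma 3.** *Suppose $\lambda\asymp p^2$, $\epsilon/\lambda\to b$, and $z=\lambda+\lambda^{3/2}\zeta$ with $\zeta$ fixed in the upper half-plane. Then $\lambda^{-1/2}\langle\!\langle m_1\rangle\!\rangle$ tends to a finite limit $\Phi(b)$, which does not depend on $\zeta$ and satisfies $\operatorname{Im}\Phi(b)=\gamma(b)$. Moreover $\gamma(b)>0$ for $b<\infty$.*

*Proof.* An attached hole contributes $z\langle1,(T_K-z)^{-1}1\rangle$ to $\sum m_1$. Exceptional holes contribute $\tilde O(p^{5/4})$ to $\langle\!\langle m_1\rangle\!\rangle$, by (13). Any other hole contributes $\tilde O(p^{5/4})$ if it has no soft bridge. If it has one, it contributes

$$ \frac{zs}{w/s-z}+\tilde O\big(p^{1/4}\kappa_K+p^{5/4}\big). $$

For $w>p^{3/4}$ this is clear. For $w\le p^{3/4}$ it follows from (14) and $\langle1,v_0\rangle^2=s$. Indeed, the error in the eigenvalue is $\tilde O(p^{7/2})$ when $w/s\le2|z|$, and is $\tilde O(p^{1/4})|w/s-z|$ otherwise.

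By (16), $\int|z|\,|f(x)/s-z|^{-1}dx\lesssim p$ for $s<n_0$. We may therefore use (15), drop the factor $(1-\xi^2)^{(d-3)/2}$, and extend the $\xi$ integral to the real line, all at a cost $\tilde O(p^{5/4})$. The $\xi$ integral is elementary. With the principal square root,

$$ \langle\!\langle m_1\rangle\!\rangle=\frac{\pi\rho\Omega}{P_\infty}\sum_ss^2\int_0^1\frac{z\,q_{s\infty}(r)\,r^{d-1}dr}{\sqrt{k(r)}\,\sqrt{\epsilon k(r)-sz}}+\tilde O(p^{5/4}). \tag{21}$$

Since $k$ has a bounded density under $r^{d-1}dr$, the integrals $\int|(\epsilon k(r)-sz)/\lambda|^{-3/4}r^{d-1}dr$ are bounded uniformly in $s$, $\epsilon$ and $p$. Uniform integrability and (11) allow us to pass to the limit in (21). The imaginary part of the limit is (5).

For positivity it suffices to show $q_{s\infty}(r)>0$ for all $s$ and $0<r<1$. Put $s-1$ particles in a small ball that is within reach of the first added particle only. Join the second, by a chain in the opposite direction, to a dense shell just inside a large sphere. Leave the rest of the interior empty. This arrangement has positive probability. Independently, with positive probability, an infinite cluster of the exterior comes within reach of the shell. ∎

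We now estimate the response of the backbone. Call a function $F$ on $\mathcal B$ *admissible* if it is covariant under translations, $F(x)$ depends only on the particles near $x$, it is polynomially bounded as in our conventions, and

$$ \max|F|\prec p^{-1},\qquad \mathbb E\sum|F|^2\prec L^d . $$

The functions $1$, $m_0$ and, by (13), $m_1$ are admissible.

Let $X^j$ be $X$ with the unit cell $j$ resampled independently. Let $F_j^*$ be one plus the sum of $|F|$ near $j$, in both $X$ and $X^j$. The variables $(F_j^*)^2$ are $\prec p^{-2}$, have means $\prec1$, and have a polylogarithmic range of dependence. Truncate them and split them into independent families. Bernstein's inequality then gives, simultaneously for all boxes $Q$ of volume $|Q|$,

$$ \sum_{j\in Q}(F_j^*)^2\prec|Q|+p^{-2}. \tag{22}$$

On a box of volume of order $p^{-2}$, the second inequality in (18) gives $\max_Q|v|^2\lesssim p^2\sum_Q|v|^2+\mathcal E_Q(v)$. Summing over such boxes, we find, simultaneously for all $v$,

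$$ \sum_j(F_j^*)^2\max_{x\text{ near }j}|v(x)|^2\prec p^{-2}\|v\|_+^2 . \tag{23}$$

**Lemma 4.** *Let $F$ be admissible and $\psi=p^2A^{-1}(Fe_p)$. Suppose that $\phi=\psi-\beta e_p$ satisfies $\max|\phi|\prec y$, where $\beta\prec1$ and $y\in[p,1/p]$ are deterministic. Let $Q$ be a box with sides of order $\ell\ge p^{-\delta}$. Let $H=1$, or let $H$ be admissible and $\ell^d\ge p^{-2}$. Then $Z=\sum_QH\bar e_p\phi$ satisfies*

$$ Z-\mathbb EZ\prec y\,\ell^{1+d/2}. $$

*Proof.* A superscript $j$ denotes a quantity computed from $X^j$. With overwhelming probability, all the $X^j$ lie in $\mathcal G$ and obey the same bounds as $X$. Outside a ball $U_j$ of radius $\lesssim1$, the two configurations have the same backbone, the same rows of $A$, and the same $F$ and $H$.

On the backbone of $X$, let $\tilde\phi$ equal $\phi^j$ outside $U_j$ and zero inside. Define

$$ r_j=A(\phi-\tilde\phi)=p^2Fe_p-A(\beta e_p+\tilde\phi). $$

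It is supported near $j$. Since $|\mathcal Le_p|\lesssim p$, it satisfies $|r_j|\prec y$. Its total sum is much smaller. The columns of $\mathcal L$ sum to zero, so $\sum r_j=p^2\sum[Fe_p-m_0(\beta e_p+\tilde\phi)]$. The corresponding sum for $X^j$ and $\psi^j$ vanishes, and the two sums differ only inside $U_j$. Hence

$$ \sum_xr_j(x)\prec p^2(F_j^*+y). $$

Put $h=H\bar e_p\mathbf 1_Q$ and $v=A^{-1}h$. Then $Z-Z^j$ equals $\sum_xv(x)r_j(x)$, plus a term $\tilde O(yH_j^*)$ that occurs only when $j$ is near $Q$. Subtracting from $v$ its value at one particle near $j$ gives

$$ \sum_xv(x)r_j(x)\prec y\,\operatorname*{osc}_{\text{near }j}v+p^2(F_j^*+y)\max_{\text{near }j}|v| . $$

By (ii), (22), (23) and $y\ge p$,

$$ \sum_j|Z-Z^j|^2\prec y^2\|v\|_+^2+y^2\ell^d . $$

The last inequality in (18) gives $\|v\|_+=\|h\|_-\lesssim\ell\|h\|\prec\ell^{1+d/2}$. We conclude with the moment form of the Efron–Stein inequality [22]. For a function of independent variables and every $q\ge2$, it states that $\|Z-\mathbb EZ\|_{L^q}\le C\sqrt q\,\|(\sum_j|Z-Z^j|^2)^{1/2}\|_{L^q}$. ∎

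**Lemma 5.** *If $F$ is admissible, there is a deterministic $\beta\prec1$ such that*

$$ \max|\,p^2A^{-1}(Fe_p)-\beta e_p\,|\prec p . $$

*Proof.* Keep the notation of Lemma 4, and choose $\beta$ so that $\mathbb E\sum\bar e_p\phi=0$. The function $\bar e_p\psi$ is covariant under translations, so the sum of $\bar e_p\phi$ over any box also has mean zero. The maximum principle gives $\max|\psi|\le\max|F|$ and $\sum m_0|\psi|\le\sum|F|$. Thus $\beta\prec1$ and $\max|\phi|\prec1/p$. The equation for $\psi$ then gives $\max|\mathcal L\phi|\prec p$.

Suppose $\max|\phi|\prec y$ with $y\in[p,1/p]$. We show that this bound improves itself. Take $\ell=p^{-\delta}$ with $\delta$ small, and let $\Pi$ average over the boxes of a partition with sides of order $\ell$. On one box $e_p$ varies by $O(\ell p)$. Lemma 4 with $H=1$ therefore gives

$$ \max|\Pi\phi|\prec y\,(\ell^{1-d/2}+\ell p)\prec y\,\ell^{-1/2}. $$

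To pass from averages to a point $x_0$, let $g=(1+\tau\mathcal L)^{-1}\delta_{x_0}$. On $\mathcal G$ this is a positive probability vector. Testing its equation against $\log g$ gives

$$ \tau\langle\log g,\mathcal Lg\rangle=\log g(x_0)-\sum g\log g\le\log|\mathcal B| . $$

For positive numbers, $(a-a')^2/(a+a')\le(a-a')\log(a/a')$. By Cauchy–Schwarz, the sum of $|g(x)-g(x')|$ over strong backbone bonds is then $\lesssim\tau^{-1/2}$. By (ii), $\sum|g-\Pi g|\lesssim\ell^d\tau^{-1/2}$. Now

$$ \phi(x_0)=\tau\langle g,\mathcal L\phi\rangle+\langle g,\Pi\phi\rangle+\langle g-\Pi g,\phi\rangle . $$

With $\tau=\ell^{2d+1}$ we obtain $\max|\phi|\prec\ell^{2d+1}p+y\,\ell^{-1/2}$. After $O(1/\delta)$ iterations, $\max|\phi|\prec p^{1-(2d+1)\delta}$. Since $\delta$ is arbitrary, the lemma follows. ∎

The last ingredient fixes the sound velocity. It is the classical variational argument of homogenization [14,23], which we include because $\epsilon$ varies with $p$.

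**Lemma 6.** *We have $c(\mathbf n)>0$. Along the sequence of Theorem 2,*

$$ -p^2G(\mathbf p,-p^2)\to1-P_\infty+\frac{P_\infty}{1+c(\mathbf n)^2}. $$

*Proof.* We work in $\mathbb R^d$. Put $h(x)=\mathbf n\cdot x+\chi_x$. Let $x(y)$ be the particle of the infinite strong cluster closest to $y$. By stationarity, $\mathbb E[h(x(\mathbf n))-h(x(0))]=1$. By Lemma 1, these two particles are joined by a strong path inside a ball whose radius has all moments. Apply Cauchy–Schwarz to the expected sum along this path, with weights $(1+|x|)^{\pm(d+1)}$. This bounds $1$ by a constant times the square root of the energy in (6). Hence $c(\mathbf n)>0$.

For $z=-p^2$, the weights $-p^2g_0(y)$ in (10) are nonnegative, increase with $R$, and have total mass at most one. Thus $-p^2G=\mathbb E^0\Psi$, where $|\Psi|\le1$ and

$$ p^2\Psi_0+\sum_xf(x)(\Psi_0-e^{i\mathbf p\cdot x}\Psi_x)=p^2 . $$

On finite clusters $\Psi\to1$. On the infinite cluster, $\Psi$ maximizes

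$$ J(\Psi)=\mathbb E^\infty\Big[2\operatorname{Re}\Psi_0-|\Psi_0|^2-\frac1{2p^2}\sum_xf(x)\,|e^{i\mathbf p\cdot x}\Psi_x-\Psi_0|^2\Big], $$

and the maximum is $\mathbb E^\infty\Psi$. The trial functions $a(1+ip\chi)$, with $a$ constant, give $\liminf J\ge1/(1+c^2)$.

Conversely, $J\ge0$ bounds the last term of $J$. So $\Psi_x-\Psi_0\to0$ in the square norm with weight $f_0$. By ergodicity, every weak limit of $\Psi$ is a constant $a$. Along a subsequence, $p^{-1}(e^{i\mathbf p\cdot x}\Psi_x-\Psi_0)$ converges weakly to $ia\,\mathbf n\cdot x$ plus an element of the closure of the gradients. Since $f\ge f_0$, lower semicontinuity gives $\limsup J\le2\operatorname{Re}a-(1+c^2)|a|^2\le1/(1+c^2)$. ∎

*Proof of Theorem 2.* We measure errors in the norm

$$ [r]^2=L^{-d}\,\mathbb E\,\mathbf 1_{\mathcal G}\,\langle r,(M_{\mathcal C}+p^2)^{-1}r\rangle . $$

If $r$ is supported on $\mathcal B$, the scalar product is $\lesssim\|r\|_-^2$, because harmonic extension minimizes the energy.

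We first show that moving the mass of the holes to the backbone costs little:

$$ [(m_0-1)e_p]\prec p^{-3/4}. \tag{24}$$

Against a test function $v$ on $\mathcal C$, this vector gives the sum over the holes of $E(\bar e_pv)-\bar e_pv$. A hole whose incident bonds all have $f\ge p$ contributes $\lesssim p^{-1/2}$ times the square root of the energy of those bonds, plus $p$ times the local maximum of $|v|$. Any other hole contributes $\lesssim$ the local maximum of $|v|$, and by (16) the mean number of these holes is $\lesssim p^{1/2}L^d$. Cauchy–Schwarz gives (24).

Now we locate the peak. Let $\psi_0=p^2A^{-1}(m_0e_p)$, and define real numbers $\alpha_0>0$ and $\lambda_p$ by

$$ \alpha_0=\langle\!\langle m_0\bar e_p\psi_0\rangle\!\rangle=\frac{p^2}{p^2+\lambda_p}. $$

By Lemma 5, $\psi_0=\alpha_0e_p+\tilde O(p)$ uniformly. Consequently

$$ (M_{\mathcal C}+p^2)E\psi_0=p^2e_p+p^2(1-\alpha_0)(m_0-1)e_p+\tilde O(p^3). $$

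Apply $(M_{\mathcal C}+p^2)^{-1}$, pair with $e_p$, and use (24). The giant cluster contributes $P_\infty\alpha_0+o(1)$ to $-p^2G(\mathbf p,-p^2)$. On a free hole, $e_p$ differs from a zero mode by $\tilde O(p)$, so the free holes contribute $1-P_\infty+o(1)$. Lemma 6 now gives $\lambda_p/p^2\to c(\mathbf n)^2$.

Fix $\zeta$ in the upper half-plane, and put $z=\lambda_p+\lambda_p^{3/2}\zeta$. Our approximate eigenvector will be $E_z\psi$, where

$$ F=m_0+zp^{-2}m,\qquad \psi=p^2A^{-1}(Fe_p). $$

The function $F$ is admissible, and its mean $F_{\rm av}=1+zp^{-2}(1+\langle\!\langle m_1\rangle\!\rangle)$ tends to $1+c^2$. Choose $\alpha$ so that $\phi=\psi-\alpha e_p$ satisfies $\langle\!\langle F\bar e_p\phi\rangle\!\rangle=0$. Then $\alpha$ differs by $\tilde O(p)$ from the constant in Lemma 5, so $\max|\phi|\prec p$. Since $\mathcal L-zm=A-p^2F$, Eq. (20) gives the exact identity

$$ (M_{\mathcal C}-z)E_z\psi=\sigma Fe_p-p^2F\phi-z(\mathsf m-m)\psi,\qquad \sigma=p^2(1-\alpha). \tag{25}$$

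To compute $\sigma$, write $F=F_{\rm av}m_0+F_1$. Then $\langle\!\langle F_1\rangle\!\rangle=0$, and $\langle\!\langle|F_1|\rangle\!\rangle\prec p$ by (13). By the symmetry of $A$,

$$ \alpha F_{\rm av}=\langle\!\langle F\bar e_p\psi\rangle\!\rangle=F_{\rm av}^2\alpha_0+F_{\rm av}\langle\!\langle F_1e_p\bar\psi_0\rangle\!\rangle+\langle\!\langle F_1\bar e_p\psi\rangle\!\rangle . $$

Both $e_p\bar\psi_0$ and $\bar e_p\psi$ are deterministic constants up to $\tilde O(p)$. The last two terms are therefore $\tilde O(p^2)$. With Lemma 3 this gives $\alpha\to1$ and

$$ \sigma=\alpha_0\big[\lambda_p-z-z\langle\!\langle m_1\rangle\!\rangle\big]+\tilde O(p^4)=-\alpha_0\lambda_p^{3/2}\big[\zeta+\Phi(b)+o(1)\big]. \tag{26}$$

The errors in (25) are controlled by

$$ [F\phi]\prec p^{1/3},\qquad [(\mathsf m-m)\psi]\prec p,\qquad [m_1e_p]\prec p^{-1/2}. \tag{27}$$

For the first bound, partition the torus into boxes with $\ell=p^{-2/3}$. The sums $Z_Q=\sum_QF\bar e_p\phi$ have mean zero, so Lemma 4 gives $Z_Q\prec p\,\ell^{1+d/2}$. For a test function $v$ on $\mathcal B$, put $V=\bar ve_p$. Its energy is $\lesssim\|v\|_+^2$. By (18), (22) and $\|v\|\le\|v\|_+/p$,

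$$ \langle v,F\phi\rangle=\sum_Q\Big\{\sum_{x\in Q}(V-V_Q)F\bar e_p\phi+V_QZ_Q\Big\}\prec\big(\ell p+\ell^{1-d/2}\big)L^{d/2}\|v\|_+ . $$

Both terms in parentheses are at most $p^{1/3}$.

For the second bound, the symmetry of $\mathsf m$ gives

$$ \langle v,(\mathsf m-m)\psi\rangle=-\frac12\sum_{x,y}\mathsf m_{xy}\,[\bar v(x)-\bar v(y)]\,[\psi(x)-\psi(y)]. $$

A hole $K$ contributes entries $\lesssim1+\kappa_K$, and only between nearby particles, where $\psi(x)-\psi(y)\prec p$. Cauchy–Schwarz, (ii) and the second bound in (13) give the claim.

For the third bound, (23) gives

$$ |\langle v,m_1e_p\rangle|^2\le\sum|m_1|\cdot\sum(1+|m_1|^2)|v|^2\prec p^{-2}\|v\|_+^2\sum|m_1|, $$

and we use the first bound in (13).

By (26), $\sigma=O(p^3)$. Inserting (24) and (27) into (25), we obtain on $\mathcal C$

$$ (M_{\mathcal C}-z)E_z\psi=\sigma(1+zp^{-2})\,e_p+r,\qquad [r]\prec p^{9/4}. $$

Apply $(M_{\mathcal C}-z)^{-1}$, pair with $e_p$, average, and divide by $\mathbb E|\mathcal C|$. On the left we get $\alpha+\tilde O(p)$, by the first bound in (13). Since $\sup_{\lambda\ge0}\sqrt{\lambda+p^2}/|\lambda-z|\le Cp^{-2}$, the remainder $r$ contributes $\tilde O(p^{1/4})$. Hence

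$$ \sigma(1+zp^{-2})\,\frac{\mathbb E\langle e_p,(M_{\mathcal C}-z)^{-1}e_p\rangle}{\mathbb E|\mathcal C|}\to1 . $$

The free holes contribute only $\tilde O(p^{-2})$ to $G(\mathbf p,z)$, again because $e_p$ is within $\tilde O(p)$ of a zero mode there. Using (26) and $\alpha_0(1+zp^{-2})\to1$, we arrive at

$$ \lambda_p^{3/2}\,G(\mathbf p,\lambda_p+\lambda_p^{3/2}\zeta)\to\frac{P_\infty}{\zeta+\Phi(b)}\qquad(\operatorname{Im}\zeta>0). \tag{28}$$

The left side is the Stieltjes transform of the law of $(\omega^2-\lambda_p)/\lambda_p^{3/2}$ under $\nu_{\mathbf p}$. The right side is that of $P_\infty$ times a Lorentzian with center $-\operatorname{Re}\Phi(b)$ and half-width $\gamma(b)$. Convergence of Stieltjes transforms implies vague convergence. Finally, put $\omega_p^2=\lambda_p-\lambda_p^{3/2}\operatorname{Re}\Phi(b)$. On the scale of the peak, $\omega^2-\omega_p^2=2\omega_p(\omega-\omega_p)[1+o(1)]$, and (9) follows. ∎

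Finally, we extract the boson peak. The function $\mathcal H(x)=x^{1-d}\mathcal N(x^{-2})$ is continuous, and it is positive because $q_{s\infty}>0$. It vanishes at infinity and, by (11), at zero.

**Corollary.** *Assume (3) and fix $J>1/2$. As $\epsilon\downarrow0$,*

$$ \sup_{\omega\ge\epsilon^J}\Big|\,\epsilon^{(d-1)/2}\,\frac{N(\omega)}{\omega^d}-\mathcal H\Big(\frac\omega{\sqrt\epsilon}\Big)\Big|\to0 . $$

*In this range, $N(\omega)/\omega^d$ therefore peaks at a frequency of order $\epsilon^{1/2}$, with height asymptotic to $\epsilon^{-(d-1)/2}\max\mathcal H$.*

*Proof.* For $\omega\ge\sqrt\epsilon\,\log^{-C-1}(1/\epsilon)$, Eq. (7) bounds the difference by $\epsilon^{1/10}$ times a power of $\log(1/\epsilon)$. For smaller $\omega\ge\epsilon^J$, the first term tends to zero by (8), and the second because $\mathcal H(0^+)=0$. ∎

The peak and the damping come from the same modes. Let $g_s(\omega)$ be the derivative of the part of $\omega\mathcal N(\epsilon/\omega^2)$ due to clusters of $s$ particles hanging from the infinite cluster. Comparing (4) and (5) gives

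$$ \Gamma=\frac{\pi\omega^2}{2P_\infty}\sum_ss\,g_s(\omega). \tag{29}$$

This is the absorption law for attached oscillators of Ref. [9], here derived from the Hessian. It replaces the relation $\Gamma\propto p^2g(\omega)/\omega^2$ between the width and the DOS $g$ in Ref. [4]. At the instability $N(\omega)$ is asymptotically linear, which corresponds to a flat DOS, in place of the $\omega^{3/2}$ law of the resummation.

Equation (5) also bounds $\gamma(0)$ by $C\rho$ times the $3/2$ moment of the size of the cluster at the origin, restricted to finite clusters. A finite cluster is surrounded by a contour of empty cells, so by Peierls' argument this moment is exponentially small at large $\rho$. No finite order in $1/\rho$ can detect the quadratic width.

In conclusion, we have shown that collinear vibrations of a Poisson network of finite-range central springs have a Lorentzian Brillouin peak of width proportional to $p^2$ at the threshold of mechanical stability. Near the threshold they have a boson peak whose frequency vanishes as the square root of the prestress. Both results hold under (3), at every density above percolation.

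Several cases are not covered. We make no claim about the isotropic, infinite-range Gaussian $f$ used as the example in Ref. [4]. Far below the boson peak we obtain only $\Gamma=o(p^2)$, and Debye's law up to logarithms. Two dimensions, non-collinear vibrations and correlated positions require further arguments.

---

[1] F. Sette et al., Science **280**, 1550 (1998).

[2] G. Szamel and E. Flenner, *Sound attenuation in glasses*, arXiv:2505.04026.

[3] M. Mézard, G. Parisi and A. Zee, Nucl. Phys. B **559**, 689 (1999).

[4] T. S. Grigera, V. Martín-Mayor, G. Parisi and P. Verrocchio, Phys. Rev. Lett. **87**, 085502 (2001).

[5] C. Ganter and W. Schirmacher, arXiv:1003.2514.

[6] T. S. Grigera, V. Martín-Mayor, G. Parisi, P. Urbani and P. Verrocchio, arXiv:1011.2798.

[7] F. Vogel and M. Fuchs, arXiv:2211.10891; P. Baumgärtel, F. Vogel and M. Fuchs, arXiv:2309.08028.

[8] U. Buchenau et al., Phys. Rev. B **46**, 2798 (1992).

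[9] A. D. Pierce, V. W. Sparrow and D. A. Russell, J. Vib. Acoust. **117**, 339 (1995).

[10] M. Wyart, L. E. Silbert, S. R. Nagel and T. A. Witten, Phys. Rev. E **72**, 051306 (2005); E. DeGiuli et al., Soft Matter **10**, 5628 (2014).

[11] G. Bouchitté, C. Bourel and L. Manca, arXiv:1305.7129; M. Cherdantsev, K. Cherednichenko and I. Velčić, arXiv:2110.00395.

[12] A. Benoit and A. Gloria, arXiv:1701.08600; M. Duerinckx, A. Gloria and M. Ruf, arXiv:2303.07684.

[13] S. Armstrong and R. Venkatraman, arXiv:2309.12900.

[14] A. Faggionato, arXiv:2009.08258.

[15] N. Berger, M. Biskup, C. E. Hoffman and G. Kozma, Ann. Inst. H. Poincaré Probab. Stat. **44**, 374 (2008); P. Mathieu, J. Stat. Phys. **130**, 1025 (2008).

[16] A. Gloria and F. Otto, Ann. Probab. **39**, 779 (2011), building on unpublished work of A. Naddaf and T. Spencer.

[17] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, Ann. Probab. **43**, 2332 (2015).

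[18] M. Aizenman and S. Warzel, *Random Operators*, AMS (2015), Theorem 10.5.

[19] M. D. Penrose and A. Pisztora, Adv. Appl. Probab. **28**, 29 (1996); M. D. Penrose, *Random Geometric Graphs*, Oxford University Press (2003), Chap. 10.

[20] J.-D. Deuschel and A. Pisztora, Probab. Theory Relat. Fields **104**, 467 (1996); Á. Timár, Proc. Amer. Math. Soc. **141**, 475 (2013).

[21] F. Wegner, Z. Phys. B **44**, 9 (1981).

[22] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, Ann. Probab. **33**, 514 (2005).

[23] C. Kipnis and S. R. S. Varadhan, Commun. Math. Phys. **104**, 1 (1986); A. De Masi, P. A. Ferrari, S. Goldstein and W. D. Wick, J. Stat. Phys. **55**, 787 (1989).
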